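# Exact Thresholds for Input Selection in High-Dimensional Transfer Function Models with Independent Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $s\le n$ relevant inputs among $k$ candidates in a Box–Jenkins transfer function model observed for $n$ periods. The inputs are Gaussian ARIMA series, independent of each other and of the errors. All filters are unknown, have bounded order and polynomially bounded coefficients, and may have unit roots. The errors may be heteroscedastic and have long memory. Let $x_j$ be the ratio of the spectrum contributed by input $j$ to the error spectrum, and let $\lceil\log n\rceil^9\le\log k\le n$. We prove that consistent selection is possible if $(n/2\pi)\int_0^\pi\log(1+sx_j)$ exceeds $s\log k$ by any fixed factor greater than one for every relevant input. Under Gaussian errors this threshold is exact, including its constant, for every class of transfer functions. A polynomial-time procedure succeeds under the same condition with $\log(1+x)$ replaced by $x/(1+x)$. This costs only a constant factor once $n$ exceeds a constant multiple of $s\log k$. As applications, we determine the joint cost of long memory and near-unit roots, and the exact threshold for selecting cointegrating regressors.

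**Keywords:** Channel capacity, Greedy algorithm, Heteroscedasticity, Long-range dependence, Transfer function model, Unit root

## 1 Introduction

Suppose that an output series is driven by $k$ observed input series according to

$$y_t=\mu_0+\sum_{j=1}^kH_j(B)\xi_{t,j}+\eta_t,\qquad H_j=w_j/\delta_j,\qquad t=1,\dots,n.\tag{1}$$

Here $B$ shifts time back by one period, $w_j$ and $\delta_j$ are polynomials of low degree, and the errors $\eta_t$ are independent of the inputs. This is the transfer function model of Box and Jenkins (1970). When $k\gg n$, the first task is to find $S=\{j:H_j\ne0\}$, whose size we denote by $s$.

Chiou et al. (2020) start from (1) and allow errors $\eta_t=\sigma_t\epsilon_t$, where $\sigma_t$ is an exogenous dispersion factor and $\epsilon_t$ may have memory parameter $d>0$. They truncate each $H_j$ to a finite distributed lag. They then show that a two-stage version of the greedy method of Ing and Lai (2011) finds the nonzero coefficients of a sparse regression and of its dispersion function. Other guarantees for sparse time series regression appear in Basu and Michailidis (2015), Wu and Wu (2016), and Ing (2020).

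These results do not determine when the inputs of (1) itself can be selected. A stable, nontrivial denominator produces infinitely many nonzero lag coefficients that tend to zero, so a coefficientwise beta-min condition fails. A pole at distance $1/L$ from the unit circle spreads an effect over about $L$ lags, and a unit root cannot be truncated at all. The available conditions are also only sufficient. Chiou et al. (2020) need polynomially many candidates and squared coefficients of larger order than $n^{d-1/2}$, which leaves the true cost of long memory open.

We answer the question for independent Gaussian inputs $\xi_{t,j}=K_j(B)u_{t,j}$ with unknown rational filters $K_j$. Let $f$ be the error spectral density, scaled so that $f\equiv1$ for unit white noise, and put

$$x_j(\lambda)=\frac{|(H_jK_j)(e^{-\mathrm i\lambda})|^2}{f(\lambda)},\qquad \mathcal C(x)=\frac n{2\pi}\int_0^\pi\log(1+x)\,d\lambda,\qquad \mathcal D(x)=\frac n{2\pi}\int_0^\pi\frac{x}{1+x}\,d\lambda.\tag{2}$$

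Under Assumptions (A1) and (A2)(a) of Section 3, for $\log k\ge\lceil\log n\rceil^9$ and any fixed $\tau>0$, we prove the following.

1. An exhaustive procedure recovers $S$ if $\mathcal C(sx_j)\ge(1+\tau)s\log k$ for all $j\in S$.
2. For Gaussian errors and identically distributed inputs, no procedure is uniformly consistent over a class containing a transfer function with $\mathcal C(sx)\le(1-\tau)s\log k$.
3. A polynomial-time procedure recovers $S$ if $\mathcal D(sx_j)\ge(1+\tau)s\log k$ for all $j\in S$. Moreover, $\mathcal D\ge c\min\{\mathcal C,n\}$ for a constant $c>0$.

Neither procedure uses $s$, $f$, the $K_j$, or a stability margin. Both sufficient conditions remain valid for an arbitrary error sequence when $f$ is replaced by its pooled periodogram. For smaller $k$ they hold with $\lceil\log n\rceil^9$ in place of $\log k$.

The functional $\mathcal C$ is Shannon's mutual information for a Gaussian channel. The closest earlier work is Jin et al. (2011), who treat support recovery as multiple-access decoding and find the exact threshold for static regression with i.i.d. data and fixed $s$. Scarlett and Cevher (2017) let $s$ grow. Cheng and Verdú (1993) give the capacity region for a fixed number of users with known filters, and Feder and Lapidoth (1998) decode a single user through an unknown filter. These papers suggest the form of the answer. Our contribution is to attain it with a growing number of unknown filters, unknown input spectra, unit roots and arbitrary errors, and to approach it in polynomial time.

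In system identification, Lee (2022) obtains estimation rates that depend only logarithmically on the memory length $L$, for stable systems with white inputs and $n\gtrsim kL$. Fattahi (2021) allows $k\gg n$, with estimation bounds that grow polynomially in $L$. Smeekes and Wijler (2021) study penalized selection in cointegrating regressions. None of these gives a selection threshold for (1).

Section 2 describes the two procedures, Section 3 states the theorems, and Section 4 evaluates the thresholds in two examples. Section 5 discusses limitations. All proofs are in the appendices.

We write $|F|$ for the cardinality or Lebesgue measure of $F$, and $x_F=\sum_{j\in F}x_j$. Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_{\rm F}$. All parameters may vary with $n$ unless they are called fixed.

## 2 Methodology

Fix integers $r,a\ge1$, which bound the filter orders and coefficient sizes. Set

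$$\ell=\lceil\log n\rceil,\quad g=\lceil\log\ell\rceil,\quad\omega=g^{-1/2},\quad M=g^2\ell,\quad I=g\ell^2,\quad\theta=(g\ell)^{-2},\quad\kappa=\max\{\log k,\ell^9\}.$$

Let $\lambda_m=2\pi m/n$ and $z_m=e^{-\mathrm i\lambda_m}$. A tilde denotes the discrete Fourier transform, as in $\tilde y_m=n^{-1/2}\sum_{t=1}^ny_tz_m^t$. For $b\ge1$ with $bM<n/2$, *block* $b$ consists of the indices $(b-1)M<m\le bM$. Its *band* is $((b-1)h,bh]$, where $h=2\pi M/n$. For an array $e=(e_m)$, let $e_b\in\mathbb C^M$ be its restriction to block $b$.

Label the blocks independently of each other and of the data. Each of the labels $1,\dots,I$ has probability $\theta$, and label $0$ has probability $1-1/g$. Let $\mathcal B_i$ be the set of blocks with label $i$.

Let $\Pi$ project $\mathbb C^M$ onto the orthogonal complement of the polynomials in $z_m$ of degree less than $g\ell$. This space is the same for every block. Define

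$$\mathcal E_b(e)=n^{-a}+M^{-1}\|\Pi e_b\|^2,\qquad L_i(e)=M\sum_{b\in\mathcal B_i}\log\mathcal E_b(e).\tag{3}$$

The criterion $L_i$ takes the place of $n\log\hat\sigma^2$ in the information criterion of Ing and Lai (2011). It replaces the residual variance by the geometric mean of a pooled periodogram, as in the prediction variance estimator of Hannan and Nicholls (1977). The projection $\Pi$ removes end effects. This device comes from the local polynomial method of system identification (Pintelon et al., 1997; Schoukens et al., 2009).

Let $\mathcal G$ consist of the ratios $w/\delta$ of polynomials of degree at most $r$ with $\delta(0)=1$, whose coefficients are integer multiples of $n^{-3(a+r+1)}$ bounded by $n^a+2^r$. Its size is polynomial in $n$. For $G\in\mathcal G$, the array $G\tilde\xi_j$ has entries $G(z_m)\tilde\xi_{j,m}$, where $G(z_m)$ is read as $0$ if $|\delta(z_m)|<(2n)^{-r}$. The gain from fitting a set $F$ of inputs to $e$ is

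$$T_i(e;F)=L_i(e)-\min_{\mathbf G\in\mathcal G^F}L_i\Big(e-\sum_{j\in F}G_j\tilde\xi_j\Big).\tag{4}$$

Ties are broken by a fixed rule.

**Algorithm 1: Certify**

1. For each $A\subseteq\{1,\dots,k\}$ with $|A|\le n$, let $\mathbf G^A$ be the minimizer in $T_1(\tilde y;A)$.
2. Call $A$ *certified* if, for every nonempty $F\subseteq A$,
$$T_0\Big(\tilde y-\sum_{j\in A\setminus F}G_j^A\tilde\xi_j;\,F\Big)\ge(1+\omega)|F|\kappa.$$
3. Output a certified set $\hat S$ of largest size.

**Algorithm 2: Peel**

1. Start with $\hat S=\emptyset$ and all $G_j=0$.
2. For $i=1,\dots,I$, compute $e^{(j)}=\tilde y-\sum_{l\ne j}G_l\tilde\xi_l$ for all $j$. Then:
   - add to $\hat S$ every $j$ with $T_i(e^{(j)};\{j\})\ge(1+2\omega)\theta\kappa$ and $T_0(e^{(j)};\{j\})\ge(1+\omega)\kappa$;
   - for every $j\in\hat S$, replace $G_j$ by the minimizer in $T_i(e^{(j)};\{j\})$.
3. Output $\hat S$.

Peel uses $O(kn^C)$ operations, where $C$ depends only on $r$ and $a$. Like the decoder of Joseph and Barron (2014), it removes detected inputs so that others become visible. The number of rounds diverges, so we cannot give each round a fresh sample large enough to screen $k$ candidates. Instead, the large sample $\mathcal B_0$ is reused, but only as a veto. We show that it vetoes every irrelevant input and no relevant input proposed by $\mathcal B_i$. The path of the algorithm is therefore governed by the small fresh samples alone.

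## 3 Theoretical Properties

### 3.1 Consistency of Certify and Peel

Let $\mathcal R$ consist of the ratios $w/\delta$ of real polynomials of degree at most $r$ such that $\delta(0)=1$, $\delta$ has no zero in $|z|<1$, and the coefficients of $w$ are bounded by $n^a$. We use three assumptions. In the third, $\mathcal I$ stands for $\mathcal C$ or $\mathcal D$.

**(A1)** $H_j\in\mathcal R$ and $\xi_{t,j}=K_j(B)u_{t,j}$ with $K_j\in\mathcal R\setminus\{0\}$. The $u_{t,j}$, $t\ge1$, are i.i.d. standard normal and independent of $\{\eta_t\}$. All filters start at rest at time $0$. Moreover, $s\le n$ and $\log k\le n$.

**(A2)** One of the following holds.

(a) $\eta_t=\sigma_t\epsilon_t$, where $\{\sigma_t\}$ is positive, $\epsilon_t=\sum_{l\ge0}\psi_l\nu_{t-l}$, and $\{\nu_t\}$ is unit white noise independent of $\{\sigma_t\}$. Both $\{\sigma_t\}$ and $\{\nu_t\}$ are fourth-order stationary, with absolutely summable autocovariances and fourth cumulants. The spectral density $f_\epsilon$ of $\{\epsilon_t\}$ is $|1-e^{-\mathrm i\lambda}|^{-2d}$ times a positive continuous function, with $0\le d<1/2$. These laws are fixed, and $f$ is the spectral density of $\{\eta_t\}$.

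(b) $\eta_1,\dots,\eta_n$ are arbitrary real numbers. On the band of block $b$, $f$ equals
$$f_b=n^{-a}+M^{-1}\|\tilde\eta_b\|^2,\tag{5}$$
and its last value is extended to $\pi$.

**(A3)** For a fixed $\tau>0$, one of the following holds.

(a) $\mathcal I(sx_j)\ge(1+\tau)s\kappa$ for every $j\in S$.

(b) $s$ is bounded, and $\mathcal I(x_F)\ge(1+\tau)|F|\kappa$ for every nonempty $F\subseteq S$.

We comment briefly on these conditions.

(1). Assumption (A1) allows poles and zeros on the unit circle, at any frequency. Stationary and integrated inputs may be mixed without being identified as such.

(2). Assumption (A2)(a) covers short or long memory and symmetric GARCH(1,1) innovations with four moments. It also covers log-linear dispersion functions whose index is a fixed stationary Gaussian series with summable autocovariances. Writing $\gamma_\sigma,\gamma_\epsilon$ for the autocovariances and $\mu=E\sigma_t$, we have
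$$f=\mu^2f_\epsilon+f_*,\qquad f_*(\lambda)=\sum_l\gamma_\sigma(l)\gamma_\epsilon(l)\cos(l\lambda)\ge0.\tag{6}$$
Hence $f$ is again $|1-e^{-\mathrm i\lambda}|^{-2d}$ times a positive continuous function.

(3). By conditioning, (A2)(b) applies to any error process independent of the inputs. No stationarity or moment condition is involved.

(4). Assumption (A3) replaces both the beta-min condition and the sparsity condition.

**Theorem 1.** *Assume (A1), (A2), and (A3) with $\mathcal I=\mathcal C$. Then the output of Certify satisfies $P(\hat S=S)\to1$.*

**Theorem 2.** *Assume (A1), (A2), and (A3) with $\mathcal I=\mathcal D$. Then the output of Peel satisfies $P(\hat S=S)\to1$.*

Both limits are uniform over the models satisfying the assumptions. The two conditions agree asymptotically when $\sup_{j,\lambda}sx_j\to0$. In general they compare as follows.

**Proposition 1.** *Under (A1) and (A2)(a), there is $c>0$, depending only on $r$ and $f$, such that $\mathcal D(sx_j)\ge c\min\{\mathcal C(sx_j),n\}$ for all $j\in S$.*

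Thus, provided that $n\ge2s\kappa/c$, condition (A3)(a) asks only a constant factor more observations of Peel than of Certify.

### 3.2 Exactness of the Threshold

**Theorem 3.** *Assume (A1) with $K_j=K$ for all $j$ and $1\le s<k$, and (A2)(a) with $\sigma_t\equiv1$ and Gaussian $\{\epsilon_t\}$. Assign given nonzero transfer functions $H_1,\dots,H_s$ to $s$ distinct inputs chosen uniformly at random. For every $\tau>0$ there is $C=C(r,f,\tau)$ such that, for every selector $\hat S$ and nonempty $F\subseteq\{1,\dots,s\}$,*

$$P(\hat S\ne S)\ge1-\frac{(1+\tau)\,\mathcal C(x_F)+C|F|\log n}{|F|\log(k/s)}.\tag{7}$$

*This holds even if $\hat S$ uses $H_1,\dots,H_s$, $K$ and $f$.*

When $\log k\ge\ell^9$, (7) shows that (A3)(b) with $\mathcal I=\mathcal C$ is exact for each configuration of a bounded number of transfer functions. For general $s$, take all $H_j$ equal and $F=\{1,\dots,s\}$. Together with Theorem 1, this gives our main conclusion.

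**Corollary 1.** *In the setting of Theorem 3, let $\log k\ge\ell^9$, and let $\mathcal H_n$ be any nonempty subset of $\mathcal R\setminus\{0\}$. Put*

$$\varrho=\liminf_{n\to\infty}\ \inf_{H\in\mathcal H_n}\frac{\mathcal C(s|HK|^2/f)}{s\log k}.$$

*Consider the models with $s$ relevant inputs whose transfer functions lie in $\mathcal H_n$. Their minimax probability of incorrect selection tends to zero if $\varrho>1$, and does not if $\varrho<1$.*

By (6), every spectral density in (A2)(a) is also that of a Gaussian process covered by Theorem 3. Corollary 1 therefore gives the exact worst-case threshold over errors in (A2)(a) with a given spectrum.

## 4 Two Examples

In both examples we assume (A1) and (A2)(a), with $s\ge1$, $\log k\ge\ell^9$ and $s\log k=o(n)$. The impossibility statements refer to Gaussian errors and to consistency that is uniform over the stated models.

### 4.1 Near-Unit Roots and Long Memory

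Let $K_j=1$ and $1\le L\le n$. Suppose that no $H_j$ has a pole in $|z|<1+1/L$, and that the squared lag coefficients of each relevant $H_j$ sum to at least $\beta^2$.

**Corollary 2.** *Let $L_*=\min\{L,\,n/(s\log k)\}$ and*

$$\beta_*^2=\frac{\log k}{n}\,L_*^{2d}\,\Big(\frac L{L_*}\Big)^{2r-1}.$$

*There are $C,c>0$, depending only on $r$ and $f$, such that Peel is consistent if $\beta\ge C\beta_*$, and no selector is consistent if $\beta\le c\beta_*$.*

Long memory has no effect on the rate when $L$ is bounded. It costs a factor $L^{2d}$ until $L$ reaches $n/(s\log k)$. Beyond that point the relevant inputs can compete for too few frequencies, and the threshold grows like $L^{2r-1}$.

### 4.2 Cointegrating Regressions

Let the inputs be standard random walks, let $H_j=\beta_j$ be constants, and let $f=|1-e^{-\mathrm i\lambda}|^{-2d}$.

**Corollary 3.** *Fix $0<\tau<1$ and let*

$$\beta_*=s^{-1/2}\Big\{2\sin\Big(\frac\pi{2-2d}\Big)\frac{s\log k}n\Big\}^{1-d}.$$

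*Certify is consistent if $\min_{j\in S}|\beta_j|\ge(1+\tau)\beta_*$. Peel is consistent if $\min_{j\in S}|\beta_j|\ge(1+\tau)(2-2d)^{1-d}\beta_*$. No selector is consistent if $\beta_j=(1-\tau)\beta_*$ for all $j\in S$.*

For white errors, the exact threshold is $2\sqrt s\,\log k/n$, and Peel is within a factor of two of it.

## 5 Concluding Remarks

For independent Gaussian inputs and $\log k\ge\ell^9$, a single integral decides whether the inputs of a transfer function model can be selected. It accounts for sparsity, memory, and the locations of all poles.

Our results do not contain those of Chiou et al. (2020), who allow correlated non-Gaussian regressors and also select dispersion variables. Here the dispersion factor must be independent of the inputs. The tuning constants serve the asymptotic argument, the exponent in the running time of Peel is large, and we make no finite-sample claims. We also do not claim sharpness when $\log k<\ell^9$.

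We prove no computational lower bound. For static regression with unit white inputs and errors and coefficients of size $\beta$, the condition of Theorem 2 becomes $n>2(s+\beta^{-2})\log k$. This is the threshold that Gamarnik and Zadik (2022) associate with efficient methods. Whether $\mathcal D$ is the exact limit for polynomial time remains open.

## Appendix A Proofs of Theorems 1 and 2

Throughout, $n$ is large. Constants $C,c>0$ depend only on $r$, $a$, $\tau$, the laws in (A2)(a), and the bound on $s$ in (A3)(b). We write $\tilde O(x)$ for a quantity bounded in absolute value by $Cg^Cx$. The event $\Omega=\{\max_{t\le n,\,j}|u_{t,j}|\le n\}$ has probability tending to one. We use $f_b$ from (5) under both parts of (A2).

For $G\in\mathcal G$, put

$$R_j^G=\widetilde{H_j(B)\xi_j}-G\tilde\xi_j,\qquad D_j^G=(H_j-G)K_j.$$

On all blocks, $\tilde y-\sum_jG_j\tilde\xi_j=\tilde\eta+\sum_jR_j^{G_j}$.

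Identify bands with arcs of the unit circle. Call a block *regular for* $(j,G)$ if its band is at distance at least $gh$ from the zeros of the denominators of $H_j$, $K_j$ and $G$, and from the zeros of $D_j^G$ when $D_j^G\not\equiv0$. At most $Cg$ blocks are irregular for a given pair. Let $v_{jb}^G=|D_j^G(e^{-\mathrm ibh})|^2$ on regular blocks, and let $v_{jb}^G=0$ otherwise.

On a regular band, $|D_j^G|^2=(1+O(1/g))v_{jb}^G$. Each of the three denominators is at least $(2n)^{-r}$ in modulus there, because $|1-z/\zeta|\ge|z-\zeta|/(1+|z-\zeta|)$ for $|z|=1$. Let $H_j^\circ\in\mathcal G$ be obtained by rounding the coefficients of $H_j$. It follows that

$$v_{jb}^G\le n^C,\qquad v_{jb}^{H_j^\circ}\le Cn^{-2a-6}.\tag{A.1}$$

End effects make the blocks dependent. We remove this dependence by conditioning. For input $j$, let $\delta$ be the product of the denominators of $H_j$ and $K_j$. If the band of $b$ is at distance at least $gh$ from the zeros of $\delta$, let

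$$\mathcal V_{jb}=\big\{\big(p(\bar z_m)/\delta(\bar z_m)^2\big)_{m\in b}:\ p\text{ a complex polynomial},\ \deg p\le5r\big\}.$$

Otherwise let $\mathcal V_{jb}=\mathbb C^M$. Write $\tilde u_{j,b}=U'_{jb}+U''_{jb}$, where $U'_{jb}$ is the orthogonal projection on $\mathcal V_{jb}$. Let $\mathcal F_0$ be generated by the errors, all $U'_{jb}$, and the $\tilde u_{j,m}$ with $0\le m\le n/2$ that lie in no block. The $U''_{jb}$ are independent circular Gaussian vectors, independent of $\mathcal F_0$.

**Lemma A.1.** *(a) The Fourier transforms of the data on block $b$ are determined by $\mathcal F_0$ and $(U''_{jb})_{j\le k}$.*

*(b) On $\Omega$, $\|R_{jb}^G\|\le n^C$. If $b$ is regular for $(j,G)$ and $Z_{jb}^G=\Pi(D_j^GU''_{jb})$, then $\|\Pi R_{jb}^G-Z_{jb}^G\|\le n^{-a-10}$ on $\Omega$. With $v=v_{jb}^G$, the covariance matrix $\Gamma$ of $Z_{jb}^G$ satisfies*

$$\|\Gamma\|\le(1+C/g)v,\qquad\operatorname{tr}\Gamma\ge(1-C/g)Mv.\tag{A.2}$$

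PROOF. A *terminal value* is the value of $\Phi(B)u_{t,j}$ at a time $t_0\in(n-r,n]$, where $\Phi=p/\delta^2$ and $\deg p\le4r$. For real $p$ it equals $\sum_tc_tu_{t,j}$, with

$$\sqrt n\,\tilde c_m=z_m^{t_0}\sum_{l<t_0}\Phi_l\bar z_m^l,$$

where the $\Phi_l$ are the Taylor coefficients of $\Phi$. Now $\delta(z)^2\sum_{l<t_0}\Phi_lz^l=p(z)+z^{t_0}p_1(z)$ with $\deg p_1<4r$, and $z_m^{t_0}=\bar z_m^{\,n-t_0}$. Hence $\tilde c_b\in\mathcal V_{jb}$. By Parseval's identity, every terminal value is $\mathcal F_0$-measurable. Complex $p$ follow by linearity.

Multiply the difference equations for $\xi_j$ and $H_j(B)\xi_j$ by $z_m^t$ and sum over $t$. Where $\delta(z_m)\ne0$, this gives

$$\tilde\xi_j=K_j\tilde u_j+Q_1/\delta,\qquad\widetilde{H_j(B)\xi_j}=H_j\tilde\xi_j+Q_2/\delta.\tag{A.3}$$

Here $Q_1,Q_2$ are polynomials in $z_m$ of degree at most $2r$. Their coefficients are linear in the last $r$ values of $u_j$, $\xi_j$ and $H_j(B)\xi_j$, all of which are terminal values. Where $\delta(z_m)=0$, the factor $1-\bar z_mz$ divides $\delta(z)$. Then $\sqrt n\,\tilde\xi_{j,m}=(1-\bar z_mB)^{-1}\xi_{n,j}$ is itself a terminal value, and the same holds for $H_j(B)\xi_j$. This proves (a).

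Filters in $\mathcal R$ have impulse responses bounded by $n^C$ up to lag $n$. Hence, on $\Omega$, the arrays $R_j^G$ and the coefficients of $Q_1,Q_2$ are bounded by $n^C$. By Lagrange interpolation, so are the coefficients of the polynomial representing $U'_{jb}$ on a regular block.

Write $\bar z_m=1/z_m$. By (A.3), $R_{jb}^G-D_j^GU''_{jb}$ is the restriction of a rational function to the block. Its poles lie at $0$, at zeros of the three denominators, or at their reflections in the unit circle. It is therefore analytic and bounded by $n^C$ on the disc of radius $gh/4$ about $e^{-\mathrm ibh}$. The block lies within distance $h$ of that point, so the Taylor remainder of order $g\ell$ is at most $n^C(4/g)^{g\ell}$ there. Since $\Pi$ annihilates the Taylor polynomial, the approximation follows.

Finally, (A.2) holds because $|D_j^G|^2=(1+O(1/g))v$, and the two projections remove at most $g\ell+5r+1=O(M/g)$ dimensions. □

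The next lemma rests on the superharmonicity of negative powers of the norm, familiar from Stein (1981).

**Lemma A.2.** *Let $Z$ be circular Gaussian with covariance $\Gamma$. For a fixed vector $W$ and $\alpha>0$, put $X_t=\alpha+\|W+\sqrt tZ\|^2$. For $q\ge1$,*

$$EX_1^q\le(X_0+\operatorname{tr}\Gamma+q\|\Gamma\|)^q,\qquad EX_1^{-q}\le\{X_0+\operatorname{tr}\Gamma-(q+1)\|\Gamma\|\}^{-q},$$

*where the second bound requires $\operatorname{tr}\Gamma\ge(q+1)\|\Gamma\|$.*

PROOF. With $Y=W+\sqrt tZ$, Gaussian integration by parts gives, for real $p$,

$$\frac d{dt}EX_t^p=pE\big[X_t^{p-1}\{\operatorname{tr}\Gamma+(p-1)Y^*\Gamma Y/X_t\}\big].$$

Use $0\le Y^*\Gamma Y/X_t\le\|\Gamma\|$ and Jensen's inequality. The derivative of $(EX_t^q)^{1/q}$ is then at most $\operatorname{tr}\Gamma+q\|\Gamma\|$. The derivative of $(EX_t^{-q})^{-1/q}$ is at least $\operatorname{tr}\Gamma-(q+1)\|\Gamma\|$. Integrate over $[0,1]$. □

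For the next lemma, let $F$ be a set of inputs with $1\le|F|\le n$. Condition on a $\sigma$-field that contains $\mathcal F_0$ and determines an array $W$ and a set of blocks $\mathcal U$. Suppose that, conditionally:

- the $U''_{jb}$ with $j\in F$ and $b\in\mathcal U$ keep their joint law;
- $\mathcal B_i\subseteq\mathcal U$ contains each block with probability $p\in(0,1]$, independently across blocks and of these vectors.

For $\mathbf G\in\mathcal G^F$, put

$$R^{\mathbf G}=\sum_{j\in F}R_j^{G_j},\qquad v_b^{\mathbf G}=\sum_{j\in F}v_{jb}^{G_j},\qquad J(\mathbf G)=M\sum_{b\in\mathcal U}\log\Big(1+\frac{v_b^{\mathbf G}}{\mathcal E_b(W)}\Big).$$

**Lemma A.3.** *The following hold on $\Omega$, with all probabilities conditional.*

*(a) Outside an event of probability $n^{-10|F|}$,*
$$T_i(W+R^{\mathbf 0};F)=(1+O(1/g))\,pJ(\mathbf 0)+\tilde O(|F|\ell^3),$$
*and the minimizer $\hat{\mathbf G}$ in this gain satisfies $J(\hat{\mathbf G})=\tilde O(|F|\ell^3/p)$.*

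*(b) If $F\cap S=\emptyset$, then $T_i(W;F)<(1+\omega)|F|\kappa$ outside an event of probability $\exp\{-(1+\omega/2)|F|\kappa\}$.*

*(c) Fix $\mathbf G$. If $b\in\mathcal U$ is regular for all $(j,G_j)$, then $\mathcal E_b(W+R^{\mathbf G})\le(1+2\omega)\{\mathcal E_b(W)+v_b^{\mathbf G}\}$ outside an event of probability $n^{-10}$. These events are independent across blocks.*

PROOF. Fix $\mathbf G$ and write $J(\mathbf G)=\sum_bJ_b$, so that $0\le J_b\le CM\ell$. The triangle inequality gives

$$|\log\mathcal E_b(e+e')-\log\mathcal E_b(e)|\le2\log(1+n^{a/2}\|\Pi e'_b\|).\tag{A.4}$$

The at most $Cg|F|$ irregular blocks therefore contribute $\tilde O(|F|\ell^2)$ both to $L_i(W+R^{\mathbf G})-L_i(W)$ and to $J(\mathbf G)$. On the other blocks, Lemma A.1 and (A.4) let us replace $\Pi R_b^{\mathbf G}$ by $Z_b=\sum_{j\in F}Z_{jb}^{G_j}$, at a total cost of $o(1)$. The covariance of $Z_b$ satisfies (A.2) with $v=v_b^{\mathbf G}$.

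The variables $Y_b=M\log\{\mathcal E_b(W+Z)/\mathcal E_b(W)\}$ are independent. Apply Lemma A.2 with $q=M/g$, and then with $q=(1-C/g)M$. By concavity of the logarithm,

$$Ee^{Y_b/g}\le e^{(1+C/g)J_b/g},\qquad Ee^{-Y_b/g}\le e^{-(1-C/g)J_b/g},\qquad Ee^{-(1-C/g)Y_b}\le1.\tag{A.5}$$

For (a), use the first two bounds with Markov's inequality, and use Bernstein's inequality for the labels. Take all sums over regular blocks. With probability at least $1-4e^{-t}$,

$$\Big|\sum_{\mathcal B_i}(Y_b-J_b)\Big|\le\frac Cg\sum_{\mathcal B_i}J_b+gt,\qquad\Big|\sum_{\mathcal B_i}J_b-p\sum_{\mathcal U}J_b\Big|\le\frac pg\sum_{\mathcal U}J_b+CgM\ell t.\tag{A.6}$$

Take $t=C|F|\ell$ and a union bound over $\mathcal G^F$. Then, for all $\mathbf G$,

$$L_i(W+R^{\mathbf G})-L_i(W)=(1+O(1/g))\,pJ(\mathbf G)+\tilde O(|F|\ell^3).$$

Since $J\ge0$ and $J(\mathbf H^\circ)=o(1)$ by (A.1), the minimum of the left side is $\tilde O(|F|\ell^3)$. This proves (a).

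For (b), note that $R_j^G=-G\tilde\xi_j$ when $j\notin S$. By the third bound in (A.5), the exceptional probability is at most

$$|\mathcal G|^{|F|}\exp\big[-(1-C/g)\{(1+\omega)|F|\kappa-\tilde O(|F|\ell^2)\}\big].$$

This suffices because $1/g=\omega^2$ and $\kappa\ge\ell^9$.

For (c), Lemma A.2 with $q=M/g=g\ell$ shows that $\mathcal E_b(W+Z)>(1+\omega)\{\mathcal E_b(W)+v_b^{\mathbf G}\}$ has probability at most $\{(1+C/g)/(1+\omega)\}^{g\ell}\le n^{-10}$. Now apply (A.4). □

Let $\phi(x)=\log(1+x)$ if $\mathcal I=\mathcal C$, and $\phi(x)=x/(1+x)$ if $\mathcal I=\mathcal D$. Put $\hat x_{Fb}=\sum_{j\in F}v_{jb}^0/f_b$. Call a set of blocks *small* if it has at most $s\ell^{13/2}$ elements.

**Lemma A.4.** *Under (A1)–(A3), with probability tending to one, every nonempty $F\subseteq S$ and every small set $\mathcal N$ satisfy*

$$M\sum_{b\in\mathcal B_0\setminus\mathcal N}\phi(\hat x_{Fb})\ge(1+\tau/2)|F|\kappa.\tag{A.7}$$

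PROOF. Let $x$ be one of the functions $sx_j$ in (A3)(a), or $x_F$ in (A3)(b). Let $\hat x_b$ be the corresponding $s\hat x_{\{j\}b}$ or $\hat x_{Fb}$. There are $O(s)$ such functions, and each has $\mathcal I(x)\ge cs\kappa$. We claim that, with probability tending to one, all of them satisfy

$$M\sum_b\phi(\hat x_b)\ge(1-o(1))\,\mathcal I(x).\tag{A.8}$$

This implies the lemma. Each term $M\phi(\hat x_b)$ is at most $CM\ell$. By Bernstein's inequality as in (A.6), restricting to $\mathcal B_0$ loses a fraction $O(1/g)$ plus $\tilde O(\ell^3)$. Deleting $\mathcal N$ loses $\tilde O(s\ell^{17/2})=o(s\kappa)$. This settles case (A3)(b). In case (A3)(a), also use the concavity bound $\phi(\hat x_{Fb})\ge s^{-1}\sum_{j\in F}\phi(s\hat x_{\{j\}b})$.

To prove (A.8), discard the first $g$ bands, the frequencies beyond the last band, and the bands irregular for a pair $(j,0)$ entering $x$. Their total length is $O(gh)$. Since $\log(1+x)$ is at most $C\ell$ plus boundedly many logarithmic singularities, they contribute $\tilde O(\ell^2)$ to $\mathcal I(x)$. Under (A2)(b), $x=(1+O(1/g))\hat x_b$ on the remaining bands, and (A.8) follows.

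Assume now (A2)(a). On the remaining bands, $x=(1+o(1))\chi_b$, where $\chi_b=\hat x_bf_b/f(bh)$ is nonrandom. Summing over these bands, put $\Sigma=M\sum_b\phi(\chi_b)=(1+o(1))\mathcal I(x)$. Convexity of $t\mapsto\phi(\chi_b/t)$ gives

$$\phi(\hat x_b)\ge\phi(\chi_b)-c_b\{f_b/f(bh)-1\},\qquad c_b=\chi_b\phi'(\chi_b)\le\min\{\phi(\chi_b),1\}.$$

Give each index $m$ the weight $c_m$ of its block, and weight $0$ if it was discarded. Then $\sum_mc_m\le\Sigma$, and it suffices to show that

$$\eta^\top Q\eta:=\sum_mc_m\frac{|\tilde\eta_m|^2}{f(\lambda_m)}\le\sum_mc_m+o(\Sigma).\tag{A.9}$$

The real symmetric circulant matrix $Q$ satisfies $\|Q\|\le C$ and $\|Q\|_{\rm F}^2\le C\Sigma$. Let $\Gamma_\epsilon$ be the covariance matrix of $(\epsilon_1,\dots,\epsilon_n)$. We need three facts.

First, $E|\tilde\epsilon_m|^2\le(1+o(1))f_\epsilon(\lambda_m)$ uniformly over $gM<m<n/2$. Indeed, the left side is an average of $f_\epsilon$ against the Fejér kernel, which is $O(1/(nt^2))$ at distance $t$. Within $M/n$ of $\lambda_m$ we have $f_\epsilon\le(1+o(1))f_\epsilon(\lambda_m)$. The rest of $\{|\lambda|\ge\lambda_m/2\}$ contributes $O(f_\epsilon(\lambda_m)/M)$, and $\{|\lambda|<\lambda_m/2\}$ contributes $O(f_\epsilon(\lambda_m)/m)$. In particular, $\operatorname{tr}(Q\Gamma_\epsilon)\le C\Sigma$.

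Second, let $v$ be a unit vector spanned by the Fourier modes with $2^l\le|m|<\min\{2^{l+1},n/2\}$, and let $\lambda_*=2\pi2^l/n$. The Cauchy–Schwarz inequality gives $|\sum_tv_te^{-\mathrm it\lambda}|^2\le C/\lambda_*$ for $|\lambda|<\lambda_*/2$. Elsewhere $f_\epsilon\le C\lambda_*^{-2d}$. Hence $v^\top\Gamma_\epsilon v\le C\lambda_*^{-2d}$. Summing over the $O(\ell)$ dyadic ranges gives $\|\Gamma_\epsilon^{1/2}Q\Gamma_\epsilon^{1/2}\|\le C\ell$, so $\|\Gamma_\epsilon^{1/2}Q\Gamma_\epsilon^{1/2}\|_{\rm F}^2\le C\ell\Sigma$.

Third, a quadratic form with matrix $A$ in $\{\nu_t\}$, or in $\sigma'_t=\sigma_t-\mu$, has variance at most $C\|A\|_{\rm F}^2$. This holds because the covariance matrix of the pairwise products has bounded absolute row sums. In particular, linear forms in $\{\nu_t\}$ have comparable $L^4$ and $L^2$ norms.

With $\Lambda=\operatorname{diag}(\epsilon_t)$, decompose

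$$\eta^\top Q\eta=\mu^2\epsilon^\top Q\epsilon+2\mu\,\epsilon^\top Q\Lambda\sigma'+\sigma'^\top\Lambda Q\Lambda\sigma'.$$

The first term has variance $O(\ell\Sigma)$. The second has second moment at most $CE\|\Lambda Q\epsilon\|^2\le C\operatorname{tr}(Q\Gamma_\epsilon Q)\le C\Sigma$. The third, minus its conditional mean given $\epsilon$, has second moment at most $CE\|\Lambda Q\Lambda\|_{\rm F}^2\le C\Sigma$. These three fluctuations exceed $\Sigma/g$ with probability $O(g^2\ell/\Sigma)=o(1/s)$.

The conditional mean of the third term is

$$\sum_m\frac{c_m}{f(\lambda_m)}\sum_{|l|<n}\gamma_\sigma(l)\hat\gamma_\epsilon(l)\cos(l\lambda_m),\qquad\hat\gamma_\epsilon(l)=\frac1n\sum_{t=1}^{n-|l|}\epsilon_t\epsilon_{t+|l|}.$$

We have $\operatorname{Var}\hat\gamma_\epsilon(l)\le Cn^{-2}\|\Gamma_\epsilon\|_{\rm F}^2\to0$ and $E|\hat\gamma_\epsilon(l)|\le\gamma_\epsilon(0)$. Since $\gamma_\sigma$ is summable, the inner sum differs from $f_*(\lambda_m)$ by $o_p(1)$, uniformly in $m$. With (6) and the first fact, this proves (A.9) simultaneously for all $O(s)$ functions. □

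**Proof of Theorem 1.** Consider $A\ne S$ with $|A|\ge s$. Put $F=A\setminus S$ and $t=|F|\ge1$. At most $t$ elements of $S$ are missing from $A$, so there are at most $k^t(s+1)^t$ such sets. Condition on $\mathcal F_0$, the labels, the inputs in $S$, and all $U''_{jb}$ with $b\in\mathcal B_1$. By Lemma A.1(a), this determines $\tilde y-\sum_{j\in A\cap S}G_j^A\tilde\xi_j$. Apply Lemma A.3(b) with $\mathcal U=\mathcal B_0$ and $p=1$. The probability that $\Omega$ holds and some such $A$ is certified is at most

$$\sum_{t\ge1}\{k(s+1)e^{-(1+\omega/2)\kappa}\}^t\to0.$$

It remains to show that $S$ is certified. We may assume $s\ge1$. Apply Lemma A.3(a) with $F=S$, $W=\tilde\eta$, $i=1$, $p=\theta$, and $\mathcal U$ the set of all blocks. Since $\mathcal E_b(\tilde\eta)\le f_b$,

$$M\sum_b\log(1+v_b^{\mathbf G^S}/f_b)=\tilde O(s\ell^5).$$

Thus all but $\tilde O(s\ell^4)$ blocks are regular for every $(j,G_j^S)$ and have $v_b^{\mathbf G^S}\le\omega f_b$.

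Now condition on $\mathcal F_0$, the labels, and the $U''_{jb}$ with $b\in\mathcal B_1$. For $F\subseteq S$, let $W_F=\tilde\eta+\sum_{j\in S\setminus F}R_j^{G_j^S}$. More than $s$ blocks of $\mathcal B_0$ violate the bound of Lemma A.3(c) for $W_F$ with probability at most $n^{-9s}$. A union bound over the $2^s$ subsets gives, for every $F$,

$$\mathcal E_b(W_F)\le(1+4\omega)f_b\quad\text{for all }b\in\mathcal B_0\text{ outside a small set}.$$

For each nonempty $F\subseteq S$, condition further on the inputs outside $F$, and apply Lemma A.3(a) with $W=W_F$, $\mathcal U=\mathcal B_0$ and $p=1$. The exceptional probabilities sum to $o(1)$. By (A.7), the gain tested by Certify is at least

$$(1-O(\omega))(1+\tau/2)|F|\kappa-\tilde O(|F|\ell^3)\ge(1+\omega)|F|\kappa.\qquad\square$$

**Proof of Theorem 2.** Define an *oracle run* of Peel that considers only $j\in S$ and omits the test on $\mathcal B_0$. We first show that it coincides with the actual run, and then that it finds all of $S$. All statements below hold simultaneously with probability tending to one.

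*Step 1: the two runs coincide.* Let $\mathcal F_{i-1}$ be generated by $\mathcal F_0$, the sets $\mathcal B_1,\dots,\mathcal B_{i-1}$, and the $U''_{jb}$ on these sets. By Lemma A.1(a), it determines the oracle fits $G_j$ before round $i$. Let $\mathcal U$ be the set of remaining blocks. Given $\mathcal F_{i-1}$, their vectors $U''_{jb}$ keep their law. Their labels are independent, equal to $i$ with probability $(1+O(1/g))\theta$ and to $0$ with probability $1+O(1/g)$.

For $j\in S$, write $e^{(j)}=W_j+R_j^0$ with $W_j=\tilde\eta+\sum_{l\in S\setminus\{j\}}R_l^{G_l}$. Condition also on the inputs other than $j$, and apply Lemma A.3(a) to both labels. Let $J_j$ be the resulting function $J$, which is the same for both, and let $\hat G_j$ be the minimizer on $\mathcal B_i$. Then

$$\begin{aligned}\theta^{-1}T_i(e^{(j)};\{j\})&=(1+O(1/g))J_j(0)+\tilde O(\ell^5),\\ T_0(e^{(j)};\{j\})&=(1+O(1/g))J_j(0)+\tilde O(\ell^3),\\ J_j(\hat G_j)&=\tilde O(\ell^5).\end{aligned}\tag{A.10}$$

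Hence a relevant input that passes the test on $\mathcal B_i$ also passes the test on $\mathcal B_0$. One that fails the test on $\mathcal B_i$ has $J_j(0)\le(1+3\omega)\kappa$.

For $j\notin S$, the oracle residual depends only on the errors, the labels, and the inputs in $S$. By Lemma A.3(b), the probability that $\Omega$ holds and some such $j$ ever passes the test on $\mathcal B_0$ is at most $kIe^{-(1+\omega/2)\kappa}\to0$. By induction on $i$, the two runs coincide. This finishes the proof if $s=0$.

*Step 2: progress in one round.* Put $V_b=\sum_{j\in S}v_{jb}^{G_j}/f_b$ before the round, and let $V'_b$ be the same quantity after it. Let $A$ be the set of relevant inputs still unselected after the round, and put

$$X_b=\hat x_{Ab}\le\min\{V_b,V'_b\},\qquad o_b=\frac{V'_b-X_b}{1+V_b}.$$

Thus $X_b$ is the signal not yet found, and $o_b$ is the relative fitting error of the selected inputs. Let $\mathcal N$ be the set of at most $Cgs$ blocks irregular for some $(j,G_j)$, $j\in S$. By Lemma A.3(c), applied given $\mathcal F_{i-1}$,

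$$\mathcal E_b(W_j)\le(1+2\omega)\{f_b(1+V_b)-v_{jb}^{G_j}\},\qquad j\in S,\ b\in\mathcal B_0\setminus\mathcal N.$$

For $j\in A$, insert this in $J_j(0)\le(1+3\omega)\kappa$ and use $\log\{1+x/(1+V-x)\}\ge x/(1+V)$. For $j\in S\setminus A$, insert it in the last line of (A.10) and use the subadditivity of $\log(1+x)$. Summing over $j$ gives

$$M\sum_{\mathcal B_0\setminus\mathcal N}\frac{X_b}{1+V_b}\le(1+6\omega)|A|\kappa,\qquad M\sum_{\mathcal B_0\setminus\mathcal N}\log(1+o_b)=\tilde O(s\ell^5).\tag{A.11}$$

Add to $\mathcal N$ the $\tilde O(s\ell^4)$ blocks of $\mathcal B_0$ with $o_b>1$. The set remains small, and $M\sum_{\mathcal B_0\setminus\mathcal N}o_b=\tilde O(s\ell^5)$.

Let $t_b=(V_b-V'_b)/(1+V_b)$. Since $X_b\le V_b$, we have $t_b\ge-o_b$, and so

$$\log\frac{1+V_b}{1+V'_b}\ge t_b\ge\frac{V'_b}{1+V'_b}\,t_b-o_b=\frac{V'_b}{1+V'_b}-\frac{X_b}{1+V_b}-2o_b.\tag{A.12}$$

Define

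$$\Psi=M\sum_{\mathcal B_0}\log(1+V_b),\qquad\Psi'=M\sum_{\mathcal B_0}\log(1+V'_b),\qquad\Delta=M\sum_{\mathcal B_0\setminus\mathcal N}\frac{V'_b}{1+V'_b}.$$

By (A.7), $\Delta\ge(1+\tau/2)|A|\kappa$. The first sum in (A.11) is therefore at most $(1-c)\Delta$. Since $V_b,V'_b\le n^C$, the blocks in $\mathcal N$ contribute $\tilde O(s\ell^6)$ to $\Psi$ and $\Psi'$. Summing (A.12), and using $\log(1+V)\le C\ell V/(1+V)$ for $V\le n^C$, we obtain

$$\Psi-\Psi'\ge c\Delta-\tilde O(s\ell^6),\qquad\Psi'\le C\ell\Delta+\tilde O(s\ell^6).$$

Consequently, $(1+c/\ell)\Psi'\le\Psi+\tilde O(s\ell^6)$.

*Step 3: the last round.* Initially $\Psi\le Cn\ell$. After $I-1=g\ell^2-1$ rounds, $\Psi=\tilde O(s\ell^7)$. At the start of the last round, therefore, $V_b\le\omega$ on all but $\tilde O(s\ell^6)$ blocks of $\mathcal B_0$. These blocks together with $\mathcal N$ form a small set. By (A.7) and (A.11),

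$$(1+\tau/2)|A|\kappa\le(1+\omega)(1+6\omega)|A|\kappa.$$

Hence $A=\emptyset$. □

## Appendix B Proofs of the Remaining Results

**Proof of Theorem 3.** By the Weierstrass and Fejér–Riesz theorems, there is a real polynomial $p$ without zeros in $|z|\le1$ such that $\psi(z)=p(z)(1-z)^{-d}$ satisfies $f/(1+\tau)\le|\psi|^2\le f$ on the unit circle. Let $\mathsf T(\Phi)$ be the $n\times n$ lower triangular Toeplitz matrix of a power series $\Phi$. The error vector is distributed as $\mathsf T(\psi)\nu$, with $\nu$ standard normal, plus an independent Gaussian vector.

Reveal that independent vector, all $u_{t,j}$, and the positions of the transfer functions outside $F$. With $\Phi_j=H_jK/\psi$, the remaining observation is equivalent to

$$\sum_{j\in F}\mathsf T(\Phi_j)u_{\operatorname{pos}(j)}+\nu.$$

The set of unknown positions is uniform over $\binom{k-s+|F|}{|F|}\ge(k/s)^{|F|}$ possibilities. Its mutual information with the data is at most the entropy of this observation minus that of $\nu$, namely

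$$\tfrac12\log\det\Big\{\mathrm{Id}+\sum_{j\in F}\mathsf T(\Phi_j)\mathsf T(\Phi_j)^\top\Big\}.\tag{B.1}$$

By Fano's inequality, it suffices to bound (B.1) by $(1+\tau)\mathcal C(x_F)+C|F|\log n$.

The $\Phi_j$ have $O(n)$ zeros and singular points in total. Choose $\rho\in[1-2n^{-2},1-n^{-2}]$ at distance at least $cn^{-3}$ from their moduli. With $\Lambda=\operatorname{diag}(\rho^t)$, we have $\mathsf T(\Phi_j(\rho\,\cdot))=\Lambda\mathsf T(\Phi_j)\Lambda^{-1}$. Since $\Lambda\preceq\mathrm{Id}$, replacing $\Phi_j$ by $\Phi_j(\rho\,\cdot)$ lowers (B.1) by at most $-\log\det\Lambda=O(1)$.

The covariance matrix of a filter started at rest is dominated by the stationary one. The resulting matrix is therefore dominated by the Toeplitz matrix with symbol $e^\chi$, where

$$\chi(\lambda)=\log\Big(1+\sum_{j\in F}e^{\chi_j(\lambda)}\Big),\qquad\chi_j(\lambda)=\log|\Phi_j(\rho e^{-\mathrm i\lambda})|^2.$$

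We use the strong Szegő theorem (Simon, 2005, Chapter 6). For smooth real $\chi$ with Fourier coefficients $\hat\chi_l$, the logarithm of this Toeplitz determinant minus $n\hat\chi_0$ increases with the matrix size $n$ to $\sum_{l\ge1}l|\hat\chi_l|^2$.

This series is a constant multiple of

$$\iint\frac{|\chi(\lambda)-\chi(\lambda')|^2}{|e^{\mathrm i\lambda}-e^{\mathrm i\lambda'}|^2}\,d\lambda\,d\lambda'.$$

Since $|\chi(\lambda)-\chi(\lambda')|\le\max_j|\chi_j(\lambda)-\chi_j(\lambda')|$, it is at most the sum of the corresponding series for the $\chi_j$. Up to a constant, each $\chi_j$ is a combination, with bounded total weight, of functions $\log|1-\zeta e^{\mathrm i\lambda}|$ with $|\zeta|\le1-cn^{-3}$. For each such function the series equals $\frac14\sum_l|\zeta|^{2l}/l\le C\log n$. The total is at most $C|F|\log n$.

Finally, $\log(1+\sum_j|\Phi_j|^2)$ is subharmonic in the unit disc, so its circular means increase with the radius. They converge to the boundary mean by dominated convergence, because $|1-\rho\zeta|\ge|1-\zeta|/2$ for $|\zeta|\le1$. Hence $n\hat\chi_0/2\le\mathcal C((1+\tau)x_F)\le(1+\tau)\mathcal C(x_F)$. □

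**Proof of Proposition 1.** Let $x=sx_j$ and $\chi=\log x$. Up to additive constants, the functions $\log|e^{-\mathrm i\lambda}-\zeta|$, $\zeta\in\mathbb C$, are conjugates of functions bounded by $\pi/2$. Conjugation maps $L^\infty$ boundedly into the space BMO of functions of bounded mean oscillation (Garnett, 1981, Chapter VI). Hence $\|\chi\|_{\rm BMO}\le C(r,f)$.

Let $\mathcal O=\{\lambda\in[0,\pi]:x>1\}$, so that $\mathcal D(x)\ge n|\mathcal O|/(4\pi)$. If $|\mathcal O|>\pi/4$, then $\mathcal D(x)\ge n/16$.

Otherwise, consider the maximal dyadic subintervals of $[0,\pi]$ in which $\mathcal O$ has density above $1/4$. They cover almost all of $\mathcal O$, have total length at most $4|\mathcal O|$, and have density at most $1/2$. On each, $\chi\le0$ on half the interval, so $\chi_+$ has average at most $3\|\chi\|_{\rm BMO}$. Thus $\int\chi_+\le C|\mathcal O|$. Since $\log(1+x)\le2x/(1+x)+\chi_+$, we get $\mathcal C(x)\le C\mathcal D(x)$. □

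**Proof of Corollary 2.** We first show that every admissible $H$ and every $\mathcal O\subseteq[0,\pi]$ with $|\mathcal O|\le t\le\pi/8$ satisfy

$$\int_0^\pi|H|^2\le C(1+Lt)^{2r-1}\int_{[0,\pi]\setminus\mathcal O}|H|^2.\tag{B.2}$$

Partition $[0,\pi]$ into intervals $J$ of length between $4t$ and $8t$. Factor $|H|^2$ over its zeros and poles $\zeta$. Let $A_J$ be the value obtained by replacing each $|z-\zeta|$ by its maximum on $J$.

Each factor is at least $c$ times its maximum outside a subset of $J$ of length $|J|/(4r)$. Hence $\int_{J\setminus\mathcal O}|H|^2\ge c|J|A_J$. On the other hand, $|H|^2\le A_J\prod_{\rm poles}(1+|J|/|z-\zeta|)^2$ on $J$. Hölder's inequality and the margin $1/L$ give

$$\int_J|H|^2\le C|J|A_J\{1+(L|J|)^{2r-1}\}.$$

Summing over $J$ proves (B.2).

Put $\alpha=s\log k/n\le1/L_*$. If $\{sx_j>1\}$ has measure at least $8\pi\alpha$, then $\mathcal D(sx_j)\ge2s\log k$. Otherwise apply (B.2) to $\mathcal O=\{sx_j>1\}\cup[0,1/(10L_*)]$. Outside $\mathcal O$ we have $f\le CL_*^{2d}$, so

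$$\mathcal D(sx_j)\ge\frac n{4\pi}\int_{[0,\pi]\setminus\mathcal O}sx_j\ge cns\beta^2L_*^{-2d}(L/L_*)^{1-2r}.$$

This is at least $2s\log k$ when $\beta\ge C\beta_*$, and Theorem 2 applies.

For the converse, take $H(z)=w_0\{1-Lz/(L+1)\}^{-r}$ with squared lag coefficients summing to $\beta^2$. Then $w_0^2\le C\beta^2L^{1-2r}$ and $sx\le Csw_0^2(1/L+\lambda)^{-2(r-d)}$, where $2(r-d)>1$. Therefore

$$\mathcal C(sx)\le Cn\min\big\{s\beta^2L^{-2d},\ (s\beta^2L^{1-2r})^{1/(2r-2d)}\big\}.$$

Use the first term if $L_*=L$ and the second otherwise. For $\beta\le c\beta_*$ this gives $\mathcal C(sx)\le(s\log k)/2$, and Corollary 1 applies. □

**Proof of Corollary 3.** Let $p=2-2d>1$. A coefficient of size $\beta$ has $sx=s\beta^2\{2\sin(\lambda/2)\}^{-p}$. As $s\beta^2\to0$, rescale $\lambda$ by $(s\beta^2)^{1/p}$ and use dominated convergence, together with

$$\int_0^\infty\log(1+t^{-p})\,dt=p\int_0^\infty\frac{dt}{1+t^p}=\frac\pi{\sin(\pi/p)}.$$

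This gives $\mathcal C(sx)\sim n(s\beta^2)^{1/p}/\{2\sin(\pi/p)\}$ and $\mathcal D(sx)\sim\mathcal C(sx)/p$. Both functionals increase with $\beta$, so the claims follow from Theorems 1–3. □
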